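\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Price of Unchecked Commitment:\\ Optimal PAC Rates for Learning-Augmented Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned predictor can help a Set Cover algorithm by naming sets to buy or sets to discard. Li and
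Hai showed that a verified pruning threshold is learnable from $\tilde O(\eps^{-2}\log K)$ instances
with $K$ sets, while an unverified commitment threshold needs $\Omega(R/\eps^2)$ instances when
costs vary by a factor $R$. They asked whether the true dependence on $R$ is quadratic. We answer no,
and determine the sample complexity of both classes up to absolute constants. For frequency $f$ and
set size $d$, let $\alpha=H_d$ be the greedy ratio and $B=1+R\min\{K-1,d(f-1)\}$. Under mild
restrictions on the parameters, learning $p$ commitment thresholds takes
\[
 \Theta\Big(\eps^{-2}\big[\alpha B\,(p+\ln\tfrac1\delta)+\alpha^2p\ln K\big]\Big)
\]
samples. General predictors of VC dimension $p$ pay a further factor $\ln(B/\alpha)$ on the term
$\alpha Bp$, and this factor cannot be avoided. For verified pruning with a monotone time limit the
optimal rate is $\Theta(\eps^{-2}\alpha M\ln(M/(\alpha\delta)))$, where $M=\max(f,\alpha)$, with no
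dependence on $K$. One comparison with the fallback lowers it to
$\Theta(\eps^{-2}\alpha^2\ln(1/\delta))$. Empirical risk minimization attains every rate.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
A prediction that is used without a check can make a solution arbitrarily expensive. It can also make
the predictor harder to train, because a rare and costly mistake may be missing from the sample.
\citet{casp} quantified this effect in their framework of certificate-augmented solution pruning
(CASP). Their main learning result, Theorems~21 and~22 of that paper, compares two threshold classes
for Set Cover. The verified class discards sets of small LP value and is learnable from
\[
 O\Big(\eps^{-2}\max(f,\alpha)^2\big(\ln K\ln\tfrac1\eps+\ln\tfrac1\delta\big)\Big)
\]
samples. The commitment class buys all sets of high score and completes greedily. It needs
$\Omega(R/\eps^2)$ samples under cost spread $R$, and their upper bound for it is quadratic in $R$.
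Closing this gap is left as an open problem.

Neither side of the comparison was known to be tight. This paper finds the optimal rate on both
sides, including the roles of the instance size, the frequency and the set size.

\subsection{Our approach}
The earlier analysis describes a loss class by its range and its pseudo-dimension. We split the
commitment loss in two. The \emph{committed cost} has a large range, but it is a weighted sum of the
predictor's decisions, so its complexity does not depend on $K$. The \emph{completion cost} can
depend erratically on those decisions, but it is at most $\alpha$. The two parts contribute
additively to the sample size. Moreover, committing nothing already gives loss at most $\alpha$.
Only policies of small mean therefore have to be evaluated accurately, and their variance is linear
in the range.

The lower bounds come from a single instance of frequency two on which greedy acts as a switch.
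Each additional commitment flips its output between an optimal cover and one that is worse by
$\Omega(\alpha)$ times the optimum.

\subsection{Contributions}
Table~\ref{tab:rates} compares the bounds for one parameter.
\begin{enumerate}
\item \textbf{The optimal commitment rate.} Theorem~\ref{thm:main} gives upper and lower bounds that
match simultaneously in $K,R,f,d,p,\eps$ and $\delta$. The dependence on $R$ is linear, which settles
the question of \citet{casp}. Their lower bound grows by a factor $\alpha\min(K,df)$ and acquires a
second term.
\item \textbf{Beyond thresholds.} Theorem~\ref{thm:vc} gives the optimal worst-case rate for predictor
classes of a given VC dimension. Replacing thresholds by intervals already changes the dependence on
the spread from $R$ to $R\ln R$.
\item \textbf{What a fallback removes.} The min-combiner removes the term involving $B$, but the term
$\alpha^2p\ln K$ remains necessary (Theorem~\ref{thm:comb}).
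\item \textbf{The optimal verified rate.} Theorem~\ref{thm:ver} removes the factor $\ln K$ from the
CASP bound under a monotone time limit, reduces the dependence on the frequency from $f^2$ to
$f\ln f$, and proves a matching lower bound.
\end{enumerate}

\begin{table}[t]\centering\small
\caption{Sample complexity for one parameter, multiplied by $\eps^2$. Here $M=\max(f,\alpha)$, and
$\tilde O$ hides a logarithm of the range divided by $\eps$. The last two rows assume a monotone time
limit.}\label{tab:rates}
\begin{tabular}{lll}\toprule
Class & \citet{casp} & This paper\\\midrule
Commitment & $\Omega(R)$ and $\tilde O(B^2\ln(K/\delta))$ & $\Theta(\alpha B\ln(1/\delta)+\alpha^2\ln K)$\\
Min-combiner & $\tilde O(\alpha^2\ln(K/\delta))$ & $\Theta(\alpha^2\ln(K/\delta))$\\
Verified pruning & $\tilde O(M^2\ln(K/\delta))$ & $\Theta(\alpha M\ln(M/(\alpha\delta)))$\\
Guarded pruning & not considered & $\Theta(\alpha^2\ln(1/\delta))$\\\bottomrule
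\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Algorithms with predictions.}
\citet{antoniadis} study offline approximation with a predicted solution, and \citet{coester} prove
learnability of dual predictions for online covering. The closest work is \citet{casp}. The
commitment, min-combiner and verified classes below are taken from that paper. So is the idea of a
lower bound that balances a common greedy trap against a rare expensive commitment.

\paragraph{Data-driven algorithm design.}
\citet{gupta} introduced the PAC model for choosing an algorithm and bounded the pseudo-dimension of
one-parameter greedy families by a logarithm of the instance size. \citet{balcan21} developed a
general theory that counts the pieces and oscillations of the loss as a function of the parameter.
We use this counting in Theorem~\ref{thm:ver}. Lower bounds on pseudo-dimension are known for other
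families \citep{balcan17,nguyen}. Such bounds do not by themselves determine the sample complexity,
since they ignore the scale at which instances are shattered. Our $O(p\ln K)$ bound for the
completion cost is the counting argument of \citet{sabato} for multi-instance learning.

\paragraph{First-order bounds.}
\citet{lls} proved optimal relative deviation bounds for classes of finite pseudo-dimension. Applying
their theorem to the whole commitment loss, together with the observation that the best policy has
mean at most $\alpha$, gives $O(\eps^{-2}\alpha B(p\ln K\ln(B/\alpha)+\ln(1/\delta)))$ samples. This is
the best bound we know how to obtain from earlier results. Theorem~\ref{thm:main} removes both
logarithms from the term $\alpha Bp$. That nested classes avoid the logarithm in relative bounds is a
known phenomenon \citep{gine}. \citet{hlz} showed that proper classifiers cannot avoid it in general,
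and Lemma~\ref{lem:rare} adapts their idea of forcing a choice among many rare errors.

\paragraph{Classical constructions.}
We use the $H_d$ guarantee for greedy \citep{chvatal} and the $f$ guarantee for LP rounding
\citep{hochbaum}. The traps inside our switch are the textbook variant of the examples of
\citet{johnson}. Its control mechanism is the propagation of signals by a lexicographically first
maximal independent set, as in \citet{cook}.

\section{The Learning Framework}\label{sec:model}
An instance $I$ consists of a universe and a family $\Sc(I)$ of at most $K$ nonempty sets that cover
it. Repeated sets are allowed. Each set has at most $d$ elements, each element lies in at most $f$
sets, and the costs $c_S$ are positive and within a factor $R$ of each other. Put
\[
 \alpha=H_d=\sum_{i=1}^d\frac1i,\qquad W=\min\{K-1,\,d(f-1)\},\qquad B=1+RW.
\]
Throughout we assume
\begin{equation}\label{eq:range}
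 K\ge64,\quad f\ge2,\quad R\ge2,\quad 4\le d\le2^{\sqrt K},\quad
 0<\eps\le2^{-15}\alpha,\quad 0<\delta\le\tfrac14 .
\end{equation}
Since $\alpha\le d$ and $\alpha\le1+\ln d\le K-1$, we have $\alpha\le W$ and thus $B-1\ge2\alpha$. All
constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\subsection{Policies and losses}
The greedy algorithm repeatedly takes a set of least \emph{price}, meaning cost per uncovered element,
with any fixed rule for ties. Its cover costs at most $\alpha$ times the optimum \citep{chvatal}.

\begin{definition}[Commitment loss]
A \emph{policy} $h$ assigns a bit $h(I,S)$ to each pair with $S\in\Sc(I)$. The algorithm buys the sets
with $h(I,S)=1$ and covers the remaining elements greedily. Its cost divided by $\OPT(I)$ is
$\ell_h(I)=u_h(I)+v_h(I)$, where $u_h$ comes from the committed sets and $v_h$ from the completion. The
\emph{null policy} $h=0$ commits nothing. The \emph{min-combiner} has loss $\min(\ell_h,\ell_0)$.
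\end{definition}

\begin{definition}[Threshold and window classes]\label{def:classes}
Each set carries a bucket $j(S)\in[p]$ and a real score $s(S)$. For
$\theta\in(\R\cup\{+\infty\})^p$, the \emph{threshold policy} $h_\theta$ commits $S$ if
$s(S)\ge\theta_{j(S)}$. In the \emph{window class}, each set carries an interval of $\R$, possibly
empty, and is committed if that interval contains $\theta_{j(S)}$.
\end{definition}

For $p=1$ the threshold class is the class $\F^+$ of \citet{casp}. The value $+\infty$ supplies the
null policy and does not change the infimum of the expected loss. We regard scores, buckets and
windows as part of the instance. Upper bounds thus hold for every scorer, and lower bounds exhibit one
scorer, as in their paper. (Renaming elements turns differently scored copies into different
instances.) Thresholds have VC dimension at most $p$. Windows contain thresholds as a special case and
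have VC dimension at most $2p$, because $n$ intervals produce at most $2n+1$ membership patterns.

\begin{definition}[Sample complexity]
For a distribution $\Dc$ on instances write $Pg=\E_{\Dc}\,g$, and write $P_Ng$ for the mean of $g$ over
$N$ independent draws. The \emph{excess} of a policy is its expected loss minus the infimum over the
class. The \emph{sample complexity} is the least $N$ for which some rule, under every $\Dc$, returns a
policy of the class with excess at most $\eps$ with probability at least $1-\delta$.
\end{definition}

Rules may be randomized and computationally unbounded. We take $\Dc$ to be discrete to avoid questions
of measurability. ERM denotes any rule that minimizes the empirical loss.

\subsection{Core theorems}
The first result identifies the range of the loss. The next three give the optimal rates. All proofs
are in Appendix~\ref{app}.

\begin{lemma}[Exact range]\label{lem:range}
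Every instance satisfies $c(\Sc(I))\le B\cdot\OPT(I)$, and every policy satisfies $v_h\le\alpha$. There
is an instance $J$ on which committing all sets has loss $B$ and committing none has loss $1$.
\end{lemma}

In particular, the range $\Theta(R)$ stated by \citet{casp} applies only when $W$ is bounded.

\begin{theorem}[Optimal commitment rate]\label{thm:main}
The sample complexity of the threshold class with $p\ge1$ buckets is
\begin{equation}\label{eq:main}
 \Theta\left(\frac{\alpha B\,\big(p+\ln(1/\delta)\big)+\alpha^2p\ln K}{\eps^2}\right),
\end{equation}
and ERM attains it.
\end{theorem}

\begin{theorem}[General predictors]\label{thm:vc}
Let $\Hc$ be a class of policies that contains the null policy and has VC dimension at most $p\ge1$ on
pairs $(I,S)$. Then ERM learns $\Hc$ from
\begin{equation}\label{eq:vc}
 O\left(\frac{\alpha B\,\big(p\ln(B/\alpha)+\ln(1/\delta)\big)+\alpha^2p\ln K}{\eps^2}\right)
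\end{equation}
samples. The window class with $p$ buckets requires this many, up to a constant factor.
\end{theorem}

\begin{theorem}[Min-combiner]\label{thm:comb}
Under the min-combiner loss, ERM learns every class of VC dimension at most $p\ge1$ from
$O(\eps^{-2}\alpha^2(p\ln K+\ln(1/\delta)))$ samples. The threshold class with $p$ buckets requires this
many, up to a constant factor.
\end{theorem}

\begin{corollary}[Two extremes]\label{cor}
For one commitment threshold and $\delta=\frac14$, the sample complexity is $\Theta((R+\ln K)/\eps^2)$
when $f=2$ and $d=4$. It is $\Theta(RK\ln K/\eps^2)$ when $d=K$.
\end{corollary}

\begin{remark}[Estimation is harder than selection]
The quadratic bound of \citet{casp} comes from uniform convergence, and for that task it is needed. Mix
$J$ with a one-set instance. The loss of committing everything is then a coin with values $1$ and $B$,
and estimating its mean within $\eps$ takes $\Omega(B^2/\eps^2)$ samples. A learner can reject such a
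policy without estimating its mean accurately.
\end{remark}

\section{Learnability of Commitment Policies}\label{sec:upper}
The upper bounds use one external concentration result.

\begin{theorem}[\citealp{lls}]\label{thm:lls}
There is an absolute constant $C$ with the following property. Let a class of $[0,1]$-valued functions
have pseudo-dimension at most $q\ge1$, and let $\eta,\mu,\delta\in(0,\frac12]$. If
$N\ge C(q\ln(1/\mu)+\ln(1/\delta))/(\eta^2\mu)$, then with probability at least $1-\delta$ every $g$ in the
class satisfies $|P_Ng-Pg|\le\eta(Pg+\mu)$.
\end{theorem}

The original statement has $Pg+P_Ng+\mu$ on the right, which changes only $C$. Taking $\mu=\frac12$
gives the usual additive bound. For thresholds the factor $\ln(1/\mu)$ can be dropped, even with
several buckets.

\begin{lemma}[Relative deviations for thresholds]\label{lem:nested}
Let $Q$ be a distribution on pairs $(I,S)$ and a dummy point $\bot$, with $h_\theta(\bot)=0$. For
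$\eta,\mu\in(0,1]$, with probability at least $1-2^{p+2}e^{-\eta^2\mu N/2}$ every threshold policy
satisfies $|Q_Nh_\theta-Qh_\theta|\le\eta(Qh_\theta+\mu)$.
\end{lemma}

The committed cost is $B$ times the probability that a random set, drawn in proportion to its cost, is
committed. This convexity lets us pass from single decisions to whole instances without a factor
$\ln K$.

\begin{lemma}[Committed cost]\label{lem:cost}
Let $\lambda=1$ for the threshold class, and $\lambda=\ln(B/\alpha)$ for any other class of VC dimension at
most $p$. Let $\eta\in(0,\frac12]$. If $N\ge C'B(p\lambda+\ln(1/\delta))/(\alpha\eta^2)$ for a suitable
absolute constant $C'$, then with probability at least $1-\delta/2$ every policy of the class satisfies
\[
 |P_Nu_h-Pu_h|\le\eta\,(Pu_h+P_Nu_h+2\alpha).
\]
\end{lemma}

\section{Hard Instances}\label{sec:lower}
\subsection{A greedy switch}
The lower bounds need a loss that oscillates many times with amplitude $\Omega(\alpha)$. Each step of
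the threshold buys another set, and that purchase must not distort the comparison between steps. In
the instance below, the sets being committed belong to every cover. Committing them affects only the
order in which elements become covered.

\begin{lemma}[Greedy switch]\label{lem:switch}
Let $k=\lfloor\log_2d\rfloor$, and let $m\ge2$ be a power of two. There are an instance $G_m$, sets
$S_1,\dots,S_{2m}$ of it, and a number $\Gamma\in[\alpha/160,\alpha]$ with the following properties.
\begin{enumerate}
\item[(i)] $G_m$ has at most $m(k+5)$ sets, frequency $2$, set size at most $d$, and costs in
$[\frac34,1]$. Every cover contains $S_1,\dots,S_{2m}$, and the covering LP has value $\OPT(G_m)$.
\item[(ii)] Let $0\le q\le2m$. Committing $S_1,\dots,S_q$ and completing greedily has loss $1$ if $q$ is
positive and even, and loss $1+\Gamma$ otherwise. This holds for every tie-breaking rule.
\end{enumerate}
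\end{lemma}

\subsection{From instances to sample bounds}
\begin{definition}[Hard family]
Distributions $\Dc_1,\dots,\Dc_r$ on one-bucket instances, with $r\ge2$, are
\emph{$(\gamma,\kappa)$-hard} if $\KL(\Dc_i\Vert\Dc_j)\le\kappa$ for all $i,j$, and each parameter value
has excess less than $\gamma$ under at most one of them.
\end{definition}

The next lemma combines the standard arguments of Fano, Assouad and Le Cam \citep[Chapter~2]{tsybakov}.

\begin{lemma}[Testing bound]\label{lem:test}
If there is a $(12\eps,\kappa)$-hard family of size $r$, then learning with $p$ buckets requires
$N\ge(p\ln r+\ln(1/\delta))/(40\kappa)$.
\end{lemma}

\begin{lemma}[Rare losses]\label{lem:rare}
Let $A_1,\dots,A_r$ be disjoint nonempty sets of parameter values, and let $\Gamma,\Lambda>0$ satisfy
$2\le r\le\Lambda/\Gamma$. Suppose that an instance $G$ has loss $1$ on $\bigcup_iA_i$ and $1+\Gamma$
elsewhere, and that for each $i$ an instance $J_i$ has loss $1+\Lambda$ on $A_i$ and $1$ elsewhere. Then
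for $0<\gamma\le\Gamma/8$ there is a $(\gamma,12\gamma^2/(\Gamma\Lambda))$-hard family of size $r$.
\end{lemma}

\section{Verified Pruning and the Interface Contrast}\label{sec:ver}
We now turn to the other class of \citet{casp}. Here an instance comes with an optimal solution
$x^\star$ of its covering LP, which serves as the witness. Let $f(I)\le f$ be its largest frequency, and
let $I_\tau$ retain the sets with $x^\star_S\ge\tau$.

\begin{definition}[Verified and guarded classes]
For $\tau\in[0,1]$, the \emph{verified} policy returns an optimum of $I_\tau$ if $\tau\le1/f(I)$ and a
deterministic exact solver finishes on $I_\tau$ within its time limit. Otherwise it returns the greedy
cover of $I$. The \emph{guarded} policy returns the cheaper of this output and the greedy cover. The
loss is again the cost divided by $\OPT(I)$.
\end{definition}

LP rounding gives $\OPT(I_\tau)\le f(I)\OPT(I)$ for $\tau\le1/f(I)$ \citep{hochbaum}, so the verified
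loss is at most $M=\max(f,\alpha)$. Without a time limit, $\tau=0$ is optimal and there is nothing to
learn. We call the limit \emph{monotone} if a solver that finishes on $I_\tau$ also finishes on
$I_{\tau'}$ for $\tau\le\tau'\le1/f(I)$. An example is a \emph{size budget}, under which the solver
finishes exactly when the number of surviving sets is at most a given number.

\begin{theorem}[Optimal verified rate]\label{thm:ver}
\emph{(i)} Under every monotone time limit, ERM learns the verified class and the guarded class from
\[
 O\Big(\frac{\alpha M}{\eps^2}\ln\frac{M}{\alpha\delta}\Big)
 \qquad\text{and}\qquad
 O\Big(\frac{\alpha^2}{\eps^2}\ln\frac1\delta\Big)
\]
samples, respectively.
\emph{(ii)} If $f\ge3$, $R\ge f$ and $K\ge f^2+2f(\log_2d+6)$, there is a size budget under which both
bounds are optimal up to a constant factor.
\emph{(iii)} Under an arbitrary time limit, ERM learns the verified class from
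$O(\eps^{-2}\alpha M(\ln K\ln(2M/\alpha)+\ln(1/\delta)))$ samples.
\end{theorem}

The guarded loss never exceeds the verified loss. A learned guarded policy therefore also competes with
the best verified policy, at a sample cost independent of $K$, $R$ and $f$.

The theorems separate three costs of learning one threshold. Choosing between outcomes that differ by
$\alpha$ costs $\alpha^2/\eps^2$ samples in every class. Completing the committed sets greedily
multiplies this by $\ln K$, with or without a fallback. Accepting the result unchecked adds
$\alpha B/\eps^2$.

\subsection{Discussion and limitations}
The lower bounds are worst-case statements. They choose the scorer, and in Theorem~\ref{thm:ver}(ii)
they choose the size budget and the witness among several optimal LP solutions. A particular scorer or
LP solver may be easier to tune. We do not determine the rate for $d\le3$ or $d>2^{\sqrt K}$. The upper
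bounds of Theorems~\ref{thm:main}--\ref{thm:comb} are more general than stated: they use only that the
total cost is at most $B\cdot\OPT$, that completion costs at most $\alpha\cdot\OPT$, and that
$\eps\le\alpha\le B/2$. As in \citet{casp}, evaluating the loss requires the optimum of each training
instance, and we make no claim about the running time of ERM.

\section{Conclusion}
The sample complexity of unchecked commitment is the sum of two terms. One is linear in the cost spread
and pays for rare expensive purchases. The other is logarithmic in the instance size and pays for the
instability of greedy completion. A fallback removes the first, and guarded pruning under a monotone
time limit avoids both. It remains open whether linear scoring rules need the factor $\ln(B/\alpha)$ of
Theorem~\ref{thm:vc}, and what the optimal rate is for verified pruning with several thresholds.

\appendix
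\section{Proofs}\label{app}
The \emph{trivial instance} has one element and one set. Every policy has loss $1$ on it. We bound
divergences by $\KL(a\Vert b)\le\sum_x(a_x-b_x)^2/b_x$. In the lower bounds for the theorems we set
$\gamma=12\eps$, so that \eqref{eq:range} and Lemma~\ref{lem:switch} give $\gamma\le\Gamma/16$.

\subsection{Proof of Lemma~\ref{lem:range}}
Let an optimal cover have $n$ sets. Then $\OPT\ge nc_{\min}$, and the universe has at most $nd$
elements. Each element lies in at most $f-1$ sets outside this cover, so there are at most
$\min\{K-n,nd(f-1)\}\le nW$ such sets. They cost at most $nWRc_{\min}\le RW\cdot\OPT$ in total. The
uncovered part of an instance has optimum at most $\OPT$, which gives $v_h\le\alpha$.

Let $J$ have $d$ elements, one set of cost $1$ containing all of them, and $W$ singletons of cost $R$,
with at most $f-1$ singletons on each element. Greedy takes the large set, which is optimal, and the
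total cost is $B$. \qed

\subsection{Proof of Lemma~\ref{lem:nested}}
For a finite sample $X$ of any size, let $X(\theta)$ be the number of its points with $h_\theta=1$. Define
\[
 Z^+=\sup_\theta\big[X(\theta)-(1+\eta)NQh_\theta\big],\qquad
 Z^-=\sup_\theta\big[(1-\eta)NQh_\theta-X(\theta)\big].
\]
We must show that both are at most $z=\eta\mu N$ when $|X|=N$. Adding points can only increase $Z^+$ and
decrease $Z^-$. A Poisson variable of integer mean $N$ has median $N$. Hence each of the events
$Z^\pm>z$ has at most twice the probability that it has for a sample of $\mathrm{Poisson}(N)$ size.

For a Poisson sample the buckets are independent. Let $E_{j,t}$ be the set of pairs in bucket $j$ with
score at least $t$. These sets are nested in $t$, so their counts have the joint law of
$\Pi_j(NQ(E_{j,t}))$, where $\Pi_1,\dots,\Pi_p$ are independent unit-rate Poisson processes. Thus $Z^\pm$
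is stochastically dominated by $\sum_jY_j^\pm$, where
\[
 Y_j^+=\sup_{x\ge0}\big[\Pi_j(x)-(1+\eta)x\big],\qquad
 Y_j^-=\sup_{x\ge0}\big[(1-\eta)x-\Pi_j(x)\big].
\]
Since $e^{\pm\eta}\le1\pm\eta+\eta^2$, the exponential of $\eta$ times either bracket is a nonnegative
supermartingale starting at $1$. Ville's maximal inequality gives $\Pr[Y_j^\pm>y]\le e^{-\eta y}$, and so
$\E e^{\eta Y_j^\pm/2}\le2$. By independence, $\Pr[\sum_jY_j^\pm>z]\le2^pe^{-\eta z/2}$. The two signs
and the passage to a Poisson sample cost a factor $4$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}
Given $I$, draw the pair $(I,S)$ with probability $c_S/(B\cdot\OPT(I))$, and draw $\bot$ with the
remaining probability. Lemma~\ref{lem:range} makes this well defined. Let $Q$ be the resulting law when
$I\sim\Dc$, and set $h(\bot)=0$. Draw one point independently from each training instance. This is an
i.i.d.\ sample from $Q$, and
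\[
 Qh=Pu_h/B,\qquad a_h:=\E[Q_Nh\mid I_1,\dots,I_N]=P_Nu_h/B .
\]
Put $\mu=\alpha/B\le\frac12$, and let $\mathcal E$ be the event that $|Q_Nh-Qh|\le\eta(Qh+\mu)$ for all
$h$. Lemma~\ref{lem:nested} for thresholds, and Theorem~\ref{thm:lls} in general, give
$\Pr[\mathcal E^c]\le\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ the
training instances satisfy $\Pr[\mathcal E\mid I_1,\dots,I_N]>\frac12$.

Fix such instances and any policy $h$. The conditional variance of $Q_Nh$ is at most $a_h/N$. By
Chebyshev's inequality, with conditional probability at least $\frac12$,
\[
 |Q_Nh-a_h|\le\sqrt{2a_h/N}\le\eta a_h+\frac1{2\eta N}\le\eta(a_h+\mu).
\]
Some outcome satisfies both this and $\mathcal E$. Hence $|a_h-Qh|\le\eta(Qh+a_h+2\mu)$, an inequality
that involves only the training instances. Multiply by $B$. \qed

\subsection{Proof of Lemma~\ref{lem:switch}}
\emph{The tree.} Put $D=2^k$, so $4\le D\le d$. Take a path $S_1,\dots,S_a$ rooted at $S_1$, and attach
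below $S_a$ the root of a complete binary tree with $m$ leaves. The node $S_1$ has level $1$, and the
leaves have level $L=a+1+\log_2m$. Choose $a\in\{2m,2m+1\}$ so that $L$ is even. There are at most $3m$
non-leaf nodes.

Each node is a set of exactly $D$ elements. Each tree edge is an element shared by its two endpoints. A
non-leaf node has at most three edge elements and is filled up with private elements, of which it has at
least one. A node at level $i$ costs
\[
 c_i=1-\frac1D+\frac{i}{2DL}.
\]
These costs increase strictly with $i$, lie in $(1-\frac1D,1)$, and end at $c_L=1-\frac1{2D}$.

\emph{The traps.} A leaf $T$ has one edge element. Split its other $D-1$ elements into blocks of sizes
$1,2,\dots,2^{k-1}$. Add a set $T'$ of $D-1$ new elements, split in the same way. For $i\in[k]$ add the
\emph{column} $X_i$, the union of the two blocks of size $2^{i-1}$. The sets $T'$ and $X_i$ cost $1$. We
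call $T,T',X_1,\dots,X_k$ a trap. The bounds on the number of sets, frequency, set size and costs in (i)
are now immediate.

\emph{The optimum.} Private elements force every non-leaf node, also in the LP. Let $C_0\le3m$ be their
total cost. In a trap, put $y=\min(x_T,x_{T'},1)$. Every column has LP value at least $1-y$, so the trap
costs at least $y(1+c_L)+(1-y)k\ge1+c_L$. Taking $T$ and $T'$ attains this. The LP value and the optimum
therefore both equal $C_0+m(1+c_L)\le5m$.

\emph{Greedy on the tree.} Call a node \emph{intact} if none of its elements is covered. An intact node
has price $c_i/D<1/D$. A node that is not intact has price at least $c_i/(D-1)>1/D$, and every other set
has price at least $1/D$. So as long as intact nodes exist, greedy takes one of the smallest level. Nodes
of one level are disjoint. Taking them all leaves no intact node on the next level and does not touch
deeper levels.

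After $S_1,\dots,S_q$ are committed, this phase takes levels $q+2,q+4,\dots$ if $q\ge1$, and levels
$1,3,\dots$ if $q=0$. If $q$ is positive and even, it takes all leaves. Otherwise it takes their parents
and no leaf. In both cases the edge elements of the leaves are now covered. No trap shares an uncovered
element with a set outside it, so the traps can be analyzed separately.

\emph{Greedy on a trap.} If $T$ has been taken, $T'$ has price $1/(D-1)$ and each column has price at
least $2/D$. Greedy takes $T'$, and the trap costs $1+c_L$.

If $T$ has not been taken, we claim that greedy takes $X_k,\dots,X_1$ in this order. Suppose that exactly
the columns above $i$ have been taken. Then $X_i$ has price $2^{-i}$, the least among the columns. Each of
$T,T'$ has $2^i-1$ uncovered elements, and hence price at least
\[
 \frac{c_L}{2^i-1}>\frac{1-2^{-i}}{2^i-1}=2^{-i}.
\]
This proves the claim. The columns complete the cover of the trap at cost $k$.

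\emph{The gap.} Every non-leaf node is bought in either case. So (ii) holds with
\[
 \Gamma=\frac{m(k-1-c_L)}{\OPT(G_m)}\ge\frac{k-2+2^{-k-1}}5\ge\frac k{80}.
\]
Finally, $\alpha\le1+(k+1)\ln2\le2k$ gives $\Gamma\ge\alpha/160$, and the greedy guarantee gives
$\Gamma\le\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
Draw $V$ uniformly from $[r]^p$. To generate an instance, choose $j\in[p]$ uniformly, draw from
$\Dc_{V_j}$, and place all sets in bucket $j$. The excess of $\theta$ is the average over $j$ of the excess
of $\theta_j$ under $\Dc_{V_j}$.

Given the learner's output $\hat\theta$, let $\hat V_j$ be the index under which $\hat\theta_j$ has excess
less than $12\eps$, or $1$ if there is none. When the learner succeeds, at most a fraction $\frac1{12}$ of
the $\hat V_j$ are wrong. So some $j$ has $\Pr[\hat V_j\ne V_j]\le\frac1{12}+\frac14=\frac13$. Write $X$ for
the sample and $\mathsf I$ for mutual information. The binary entropy of $\frac13$ is below $0.637$ nats,
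so Fano's inequality gives
\[
 \mathsf I(V_j;X)\ge\ln r-\tfrac13\ln(r-1)-0.637\ge\tfrac1{13}\ln r .
\]
The last step is checked directly for $r=2$, and follows from $\ln(r-1)\le\ln r$ for $r\ge3$. Changing
only $V_j$ changes the law of one instance by at most $\kappa/p$ in divergence. Since the coordinates of
$V$ are independent, $\mathsf I(V_j;X)\le\mathsf I(V_j;X\mid V_{-j})\le N\kappa/p$. Hence
$p\ln r\le13N\kappa$.

Next use only the first bucket. The learner distinguishes $\Dc_1$ from $\Dc_2$ with both error
probabilities at most $\delta$. By the Bretagnolle--Huber inequality the sum of these probabilities is at
least $\frac12e^{-N\kappa}$. Thus $\ln(1/\delta)\le N\kappa+2\ln2\le27N\kappa$, where we used
$\ln2\le13N\kappa$. Add the two bounds. \qed

\subsection{Proof of Lemma~\ref{lem:rare}}
Put $\pi=\Gamma/(4\Lambda)$, so that $r\pi\le\frac14$. Let $\Dc_i$ give mass $\frac12$ to $G$, mass $\pi$
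to each $J_j$ with $j\ne i$, and mass $\pi-\gamma/\Lambda\ge\pi/2$ to $J_i$. The remaining mass does not
depend on $i$ and goes to the trivial instance. Under $\Dc_i$ the expected loss is $1+\Gamma/4-\gamma$ on
$A_i$, it is $1+\Gamma/4$ on the other $A_j$, and it is $1+\Gamma/2$ elsewhere. Only values in $A_i$ have
excess less than $\gamma$. Two of the distributions differ at two points, so their divergence is at most
$(\gamma/\Lambda)^2(1/\pi+2/\pi)=12\gamma^2/(\Gamma\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Upper bound.} We treat any class of VC dimension at most $p$ that contains the null policy, with
$\lambda$ as in Lemma~\ref{lem:cost}. The value $v_h(I)$ depends only on the sets committed in $I$. If
$n\ge p$ instances are pseudo-shattered by $\{v_h\}$, Sauer's lemma for their at most $nK$ pairs gives
$2^n\le(enK/p)^p$. So $\{v_h\}$ has pseudo-dimension $O(p\ln K)$. Apply Theorem~\ref{thm:lls} to
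$v_h/\alpha$ with $\mu=\frac12$. With $O(\eps^{-2}\alpha^2(p\ln K+\ln(1/\delta)))$ samples, and with
probability at least $1-\delta/2$, all $h$ satisfy $|P_Nv_h-Pv_h|\le\eps/4$.

Apply Lemma~\ref{lem:cost} with $\eta=\eps/(32\alpha)$, which takes
$O(\eps^{-2}\alpha B(p\lambda+\ln(1/\delta)))$ samples. Assume that both events hold. Call $h$
\emph{light} if $\min(Pu_h,P_Nu_h)\le\alpha$. For light $h$, the deviation $\Delta=|P_Nu_h-Pu_h|$
satisfies $\Delta\le\eta(4\alpha+\Delta)$. Hence $\Delta\le8\eta\alpha=\eps/4$ and
$|P_N\ell_h-P\ell_h|\le\eps/2$.

An empirical minimizer $\hat h$ is light, since $P_Nu_{\hat h}\le P_N\ell_{\hat h}\le P_N\ell_0\le\alpha$.
Every $h$ with $P\ell_h\le P\ell_0$ is light as well. For all such $h$,
\[
 P\ell_{\hat h}\le P_N\ell_{\hat h}+\eps/2\le P_N\ell_h+\eps/2\le P\ell_h+\eps .
\]
The infimum over these $h$ is the infimum over the class. Taking $\lambda=1$ gives the upper bound
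in~\eqref{eq:main}.

\medskip
For the lower bounds, let $m$ be the largest power of two that is at most $\sqrt K/2$. Then $m\ge4$ and
$m^2\ge4m>\sqrt K$, so $\ln m\ge\frac14\ln K$. Also $m(k+5)\le K$ by \eqref{eq:range}. Thus $G_m$ is an
admissible instance.

\emph{Lower bound from the completion.} For $z\in\{0,1\}^m$ put $q_0=0$ and $q_j=2j-z_j$. This sequence is
strictly increasing. Let $G^z$ be $G_m$ with score $m+1-j$ on the sets $S_i$ with $q_{j-1}<i\le q_j$, and
score $0$ on all other sets. A threshold in $A_j=(m-j,m+1-j]$ commits exactly $S_1,\dots,S_{q_j}$. By
Lemma~\ref{lem:switch} its loss is $1+\Gamma z_j$. A threshold above $m$ commits nothing and one at most $0$
commits everything. Both have loss at least $1+\Gamma$.

Put $\xi=\gamma/\Gamma\le\frac14$. For $i\in[m]$, let $\Dc_i$ be the law of $G^z$ when the bits are
independent, $z_i$ has mean $\frac12-\xi$, and the others have mean $\frac12$. The expected loss is
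$1+\Gamma/2-\gamma$ on $A_i$ and at least $1+\Gamma/2$ elsewhere. Two of these laws differ in two bits, so
their divergence is at most $4\xi^2+\frac{16}3\xi^2\le10\gamma^2/\Gamma^2$. Lemma~\ref{lem:test} gives
\begin{equation}\label{eq:lb1}
 N=\Omega\big(\eps^{-2}\alpha^2(p\ln K+\ln(1/\delta))\big).
\end{equation}

\emph{Lower bound from the committed cost.} Give $S_1,S_2$ score $1$ and the other sets of $G_m$ score $0$.
Give every set of $J$ score $1$. Put $\Lambda=B-1\ge2\Gamma$ and $\pi_\pm=(\Gamma/2\pm\gamma)/\Lambda$. Let
$\Dc_\pm$ give mass $\frac12$ to $G_m$, mass $\pi_\pm$ to $J$, and mass $\frac12-\pi_\pm$ to the trivial
instance. The expected loss of a threshold $t$ is
\[
 1+\tfrac\Gamma2\ \text{ for }t>1,\qquad 1+\tfrac\Gamma2\pm\gamma\ \text{ for }0<t\le1,\qquad
 \text{at least }1+\Gamma\pm\gamma\ \text{ for }t\le0 .
\]
Excess less than $\gamma$ requires $t>1$ under $\Dc_+$, and $0<t\le1$ under $\Dc_-$. We have
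$\pi_\pm\ge3\Gamma/(8\Lambda)$ and $\frac12-\pi_\pm\ge\frac3{16}\ge3\Gamma/(8\Lambda)$. So the divergence in
either direction is at most
\[
 2\Big(\frac{2\gamma}\Lambda\Big)^2\frac{8\Lambda}{3\Gamma}\le\frac{22\gamma^2}{\Gamma\Lambda}.
\]
Lemma~\ref{lem:test} gives $N=\Omega(\eps^{-2}\alpha B(p+\ln(1/\delta)))$. The larger of this bound and
\eqref{eq:lb1} is at least half their sum. \qed

\subsection{Proof of Theorem~\ref{thm:vc}}
The upper bound was proved in Appendix~\ref{app:main}, with $\lambda=\ln(B/\alpha)$. Windows include
thresholds, so \eqref{eq:lb1} applies to them.

For the other term put $\Lambda=B-1$ and $r=\lfloor\Lambda/\alpha\rfloor$. Then $2\le r\le\Lambda/\Gamma$ and
$r^2\ge r+2\ge B/\alpha$. Let $A_i=[i-1,i)$ for $i\in[r]$. Let $J_i$ be $J$ with window $A_i$ on every set.
Let $G$ be the instance $G_m$ of Appendix~\ref{app:main}, with window $[0,r)$ on $S_1,S_2$ and empty windows
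elsewhere. These satisfy the hypotheses of Lemma~\ref{lem:rare}. Lemma~\ref{lem:test} then gives
$N=\Omega(\eps^{-2}\alpha B(p\ln(B/\alpha)+\ln(1/\delta)))$. \qed

\subsection{Proof of Theorem~\ref{thm:comb}}
The min-combiner loss is at most $\alpha$ and depends on the policy only through the committed sets. The
argument for $v_h$ in Appendix~\ref{app:main} therefore gives uniform convergence within $\eps/2$ at the
stated sample size. On $G^z$ the greedy loss is $1+\Gamma$, so the min-combiner has loss $1+\Gamma z_j$ on
$A_j$ and $1+\Gamma$ elsewhere. The proof of \eqref{eq:lb1} applies unchanged. \qed

\subsection{Proof of Corollary~\ref{cor}}
For $f=2$ and $d=4$ we have $\alpha=\Theta(1)$ and $B=1+4R$. For $d=K$ we have $\alpha=\Theta(\ln K)$ and
$B=\Theta(RK)$, and the first term of \eqref{eq:main} dominates. \qed

\subsection{Proof of Theorem~\ref{thm:ver}}
Write $\ell_\tau$ for the loss of threshold $\tau$ in the class under consideration.

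\emph{(i) and (iii).} Under a monotone limit, the thresholds at which the reduced solution is returned form
an interval. On this interval $\ell_\tau(I)$ is nondecreasing, and outside it $\ell_\tau(I)$ is the greedy
ratio. For any $y$, the indicator of $\ell_\tau(I)>y$ thus changes at most three times as $\tau$ increases.
Pseudo-shattering $n$ instances requires $2^n\le3n+1$, so the pseudo-dimension is at most $q=3$. The same
holds for the guarded loss. Under an arbitrary limit the loss changes only when a set is dropped or $\tau$
passes $1/f(I)$. Then $2^n\le n(K+1)+1$, and we may take $q=O(\ln K)$.

Apply Theorem~\ref{thm:lls} to $\ell_\tau/M$ with $\mu=\alpha/(2M)$ and $\eta=\eps/(8\alpha)$. With
\[
 O\big(\eps^{-2}\alpha M(q\ln(2M/\alpha)+\ln(1/\delta))\big)
\]
samples, with probability at least $1-\delta$, every $\tau$ satisfies
$\Delta:=|P_N\ell_\tau-P\ell_\tau|\le\eta(P\ell_\tau+\alpha)$. If $\min(P\ell_\tau,P_N\ell_\tau)\le\alpha$,
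then $\Delta\le\eta(2\alpha+\Delta)$, so $\Delta\le\eps/2$. The threshold $\tau=0$ prunes nothing and has
loss at most $\alpha$ on every instance. The bound on $\Delta$ therefore covers the empirical minimizer and
every threshold at least as good as $\tau=0$, and ERM has excess at most $\eps$. For the guarded class,
replace $M$ by $\alpha$.

\emph{(ii) A common gain.} Let $m\in[f,2f)$ be a power of two. Fix an optimal cover of $G_m$, let
$b\ge2m$ be its number of sets, and use the size budget $b+1$. For integers $2\le g<g'\le f+1$, define
$G(g,g')$ by adding to $G_m$ one new element and $g$ unit-cost singletons containing it. The witness is the
indicator of the fixed cover on $G_m$, together with the values $1-1/g',\,1/g',\,0,\dots,0$ on the new
sets. It is LP-optimal by Lemma~\ref{lem:switch}(i), and the instance has frequency $g$.

For $\tau\le1/g'$ at least $b+2$ sets survive, and the solver does not finish. For $\tau>1/g$ the threshold
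is rejected. In between, exactly $b+1$ sets survive and they form an optimal cover. So both the verified and
the guarded loss equal $1$ on $(1/g',1/g]$ and $1+\Gamma'$ elsewhere, where
\[
 \Gamma'=\Gamma\,\frac{\OPT(G_m)}{\OPT(G_m)+1}\in[\Gamma/2,\Gamma].
\]
In particular $\gamma\le\Gamma'/8$.

Put $\xi=\gamma/(2\Gamma')$, and let $\Dc_\pm$ give mass $\frac12\pm\xi$ to $G(2,3)$ and the rest to
$G(3,4)$. Excess less than $\gamma$ requires $\tau\in(\frac13,\frac12]$ under $\Dc_+$, and
$\tau\in(\frac14,\frac13]$ under $\Dc_-$. The divergence is at most $32\xi^2=8\gamma^2/\Gamma'^2$.
Lemma~\ref{lem:test} with $p=1$ gives $N=\Omega(\eps^{-2}\alpha^2\ln(1/\delta))$. This proves the claim for
the guarded class, and for the verified class when $f<24\alpha$.

\emph{A rare loss.} Now let $f\ge24\alpha$, so that $M=f$. Put $n=\lfloor f/4\rfloor$ and
$\Lambda=(n-1)/2\ge2\alpha$. For $2n\le g\le3n$ define an instance $J(g)$ on elements $e_0,\dots,e_n$ with the
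following sets, where $i$ ranges over $[n]$.
\begin{center}
\begin{tabular}{lccc}\toprule
Set & Copies & Cost & $x^\star$\\\midrule
$\{e_0\}$ & $1$ & $1$ & $1-2n/(g+1)$\\
$\{e_0,e_i\}$ & $1$ & $1+1/n$ & $2/(g+1)$\\
$\{e_i\}$ & $g-1$ & $1/n$ & $1/(g+1)$\\\bottomrule
\end{tabular}
\end{center}
The frequency is $g\le f$, the spread is $n+1\le f$, and there are at most $f^2$ sets. Give $e_0$ weight $1$
and every other element weight $1/n$. Each set costs exactly the weight it contains, so every fractional
cover costs at least $2$. The witness covers each element exactly once and is therefore optimal. Greedy takes
one copy of each $\{e_i\}$ and then $\{e_0\}$, at the optimal cost $2$.

For $\tau\le1/(g+1)$ nothing is pruned, and the loss is $1$ whether or not the solver finishes. For
$\tau>1/g$ the greedy cover is returned, and the loss is again $1$. For $\tau\in(1/(g+1),1/g]$ all copies of
$\{e_i\}$ are pruned and all pairs survive. At most $n+1\le b$ sets remain, so the solver finishes. It must
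buy all $n$ pairs, and the verified loss is $(n+1)/2=1+\Lambda$.

Let $r=\lfloor\Lambda/\alpha\rfloor$, so that $2\le r\le\min(n,\Lambda/\Gamma')$. Apply Lemma~\ref{lem:rare},
with $\Gamma'$ in place of $\Gamma$, to
\[
 A_i=\Big(\frac1{2n+i},\frac1{2n+i-1}\Big],\qquad J_i=J(2n+i-1),\qquad G=G(2n,2n+r).
\]
Here $\Gamma'=\Theta(\alpha)$, $\Lambda=\Theta(f)$ and $\ln r=\Theta(\ln(f/\alpha))$. Lemma~\ref{lem:test}
with $p=1$ gives $N=\Omega(\eps^{-2}\alpha f\ln(f/(\alpha\delta)))$. The hypotheses on $K$ and $R$ make all
the instances used admissible. \qed

\end{document}
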